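# What Progressive Label Correction Converges To: A Two-Thirds Law and How to Pass It

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive Label Correction (PLC) repeatedly overwrites the labels on which a classifier is confident, while slowly lowering the confidence threshold. Its guarantee rests on an assumption that ties the fitted classifier to the clean posterior. We drop this assumption and determine what PLC computes with a $k$-nearest-neighbor learner. Up to ties, the limit is an explicit flooding of the level sets of the noisy posterior, and we give a finite-sample bound for it. As a consequence, PLC repairs an enclosed region where most labels are wrong, however large its mass, if the noise rate stays below $2/3$. No threshold schedule improves this constant, and no fixed threshold attains the same guarantee. We then show that progressively raising the *weight* of corrected labels reaches the exact limit of identifiability, which allows noise rates arbitrarily close to one.

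## 1 Introduction

Feature-dependent label noise can be concentrated. If annotators systematically misjudge one kind of image, wrong labels may form the majority on a whole region of the feature space. A consistent learner trained on such labels reproduces the mistake.

Zhang et al. (2021) proposed PLC for a noise family, polynomial margin diminishing (PMD) noise, that permits such regions. They prove approximate Bayes consistency under *level set $(\alpha,\epsilon)$-consistency*. This assumption bounds the distance between the fitted score and the clean posterior by a multiple of the label impurity, plus $\epsilon<1/2$. A consistent regression estimator violates it. Once all labels are corrected, such an estimator returns a score near $0$ or $1$, even where the clean posterior is near $1/2$.

This suggests a question: **if the learner simply fits the labels it is given, which classifier does PLC converge to?** One might expect the noisy Bayes classifier, since every correction follows a local majority. That holds after any fixed number of rounds, but not when the algorithm runs to completion.

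The reason is that corrected regions have moving fronts. Let $\rho$ be the local fraction of wrong labels. At the edge of a correctly relabeled region, half of the neighbors are already right, so the confidence in the right label is $1-\rho/2$. Deep inside a noisy region, the confidence in the wrong label is $\rho$. A falling threshold reaches the first value before the second exactly when $\rho<2/3$.

We prove four results.

1. For a continuous noisy posterior in any dimension, PLC converges, up to ties, to a flooding that depends only on the topology of the posterior's level sets (Theorem 1).
2. Enclosed noise is repaired completely below $2/3$ and partly up to $3/4$, with an exact formula for the repaired part (Theorem 2).
3. Suppose the regions surrounding the noise contain points with noise rate at most $b<1/4$, and the noise rate never exceeds $R$. The Bayes classifier is learnable if and only if $b+R<1$, and a weighted form of PLC learns it throughout this range (Theorem 3).
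4. Without weights, $2/3$ is optimal over all schedules, and a changing threshold is necessary (Theorem 4).

**Related works.** The consistency results of Menon et al. (2018) and Cannings et al. (2020) for feature-dependent noise concern settings where the noisy and clean Bayes classifiers agree. Im and Grigas (2023) and Zhu et al. (2024) prove minimax lower bounds showing that, without further structure, ignoring the noise is nearly optimal. In the latter work, the mass on which the two classifiers disagree enters as an irreducible error. We identify a topological condition under which this error vanishes, whatever that mass is.

Zheng et al. (2020) analyze a single correction step. Wu et al. (2020) filter labels through connected components, with guarantees for class-conditional flip rates below $1/2$. Wei et al. (2021) show that pseudolabels can be denoised under expansion and separation assumptions. Their result concerns minimizers of a regularized objective, whereas ours concerns the iteration and needs no separation between classes.

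Several ingredients come from other fields. Testing growth against a half-space is standard in threshold growth models (Gravner and Griffeath, 1993), and the constant $3/4$ appears for threshold voter systems started from fair coins (Durrett and Steif, 1993). Related dynamics with no confidence threshold lead to mean curvature flow (Laux and Lelmi, 2022). Our flooding resembles hysteresis thresholding (Canny, 1986), watersheds (Vincent and Soille, 1991) and multiseeded segmentation (Herman and Carvalho, 2001). Our treatment of ties follows the familiar argument that only countably many levels of a level-set flow can fatten.

## 2 Method

**Notations and preliminaries.** Features have law $\mu$ on $\mathcal X$, and labels are $\pm1$. Let $\eta(x)=\mathbb P[y=1\mid x]$ and $\tilde\eta(x)=\mathbb P[\tilde y=1\mid x]$ be the clean and noisy posteriors, and put
$$u=2\tilde\eta-1.$$
We observe $n$ independent pairs $(x_i,\tilde y_i)$. The Bayes regions are $\Omega_\pm=\{\pm(2\eta-1)>0\}$, with union $\Omega$. On $\Omega_\pm$, the *noise rate* $\rho=(1\mp u)/2$ is the probability that the observed label differs from the Bayes label.

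Topological notions are relative to $\mathcal X$, and $B(z,r)$ is the open ball in $\mathcal X$. A rule is *Bayes consistent* if its excess clean risk tends to zero almost surely.

### 2.1 Enclosed Noise

**Definition 1 (Enclosed noise).** Let $0\le b<1/2$. Let $G$ be the union of the components of $\{x\in\Omega:\rho(x)<1/2\}$ that contain a point with $\rho\le b$. The noise is *$b$-enclosed* if $\Omega\setminus G$ is compact. We write $\mathcal P(b,R)$ for the $b$-enclosed problems with $\sup\rho\le R$.

In words, wrong majorities stay away from the decision boundary, and the region along the boundary is connected to reliable points. The number, shape and mass of the noisy regions are unrestricted.

PMD noise supplies reliable points, because it forces $\rho\to0$ as $\eta$ approaches $0$ or $1$. It places no bound on $\rho$ in the band $|\eta-1/2|<t_0$.

### 2.2 The Progressive Correction Algorithm

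Each sample point carries a current label $y_i$, initially $\tilde y_i$. It becomes *marked* when the algorithm first assigns it a label, even an unchanged one. A mark has the sign of the current label. Marked points have weight $w_i=w$, and the others have weight $w_i=1$.

Let $N(x)$ consist of the $k$ sample points nearest to $x$, together with any points tied with the $k$-th. The score is
$$F(x)=\frac{\sum_{x_i\in N(x)}w_iy_i}{\sum_{x_i\in N(x)}w_i}.$$
Fix a threshold floor $s_*\in(0,1)$ and let
$$\phi(q)=\max\{s_*,(1+q)/2\}.$$

> **Algorithm 1.** Input: levels $1=q_0>q_1>\dots>q_L=q_*$.
>
> For $q=q_1,\dots,q_L$, run one *stage*:
> 1. Set $s=\phi(q)$ and $w=(s-q)/(1-s)$.
> 2. Repeat the following *round* $n+1$ times. Compute $F$. For every $i$ with $|F(x_i)|\ge s$, set $y_i=\operatorname{sign}F(x_i)$ and mark $x_i$.
>
> Output $\operatorname{sign}F$ for the final labels and weights.

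Thus $w\ge1$ and $q=s-w(1-s)$. Write $W$ for the largest weight used and $\Delta=\max_l(q_{l-1}-q_l)$. We consider two settings.

* **PLC:** $s_*<1/3$ and $q_*=2s_*-1$. Then $w=1$ throughout, and marks have no effect. This is the update of Zhang et al., with their $\theta=s/2$. Once a round changes no label, the rest of its stage changes none, so the count $n+1$ only guards against cycling. Their geometric schedule has $\Delta\le\max(4T_0,2\beta)$.
* **Weighted PLC:** $s_*\ge1/2$ and $q_*=-1$. The threshold falls to $s_*$ and stays there. The weight then rises from $1$ to $W=(1+s_*)/(1-s_*)$.

Put $\kappa=\max(s_*,1/3)$. In both settings, $\phi(-\kappa)=\kappa$, $q_*<-\kappa$ and $\phi(q_*)=s_*$.

**Generalizing to the multi-class scenario.** The multi-class rule of Zhang et al. moves $y_i$ to the top class when $\max_cf_c(x_i)-f_{y_i}(x_i)\ge s$. Here $f_c$ is the frequency of class $c$ among the neighbors. Every point labeled $+1$ by binary PLC on "$a$ versus the rest" is labeled $a$ by this rule in the same round. This follows by induction, since the hypothesis gives $2f_a-1\ge F$. If $F\ge s$, class $a$ leads every other class by at least $s$. If $F>-s$, no class leads $a$ by $s$. Hence Theorem 1(a) shows that the multi-class rule predicts $a$ on $A^\epsilon(2\tilde\eta_a-1)$, where $\tilde\eta_a$ is the noisy posterior of class $a$.

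## 3 Analysis

### 3.1 Assumptions

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\mu$ has a continuous positive density $p$ on it. Both posteriors are continuous, and both Bayes regions are nonempty.

Let $\omega$ be a nondecreasing common modulus of continuity of $u$ and $p$. Unless stated otherwise, limits are taken with $s_*$ fixed and
$$k/\log n\to\infty,\qquad k/n\to0,\qquad\Delta\to0 .$$

**Definition 2 (Flooding).** For continuous $v$, let $\mathsf{Fl}(v,\ell,O)$ be the union of the components of $\{v>\ell\}\setminus\overline O$ that meet $\{v>\phi(\ell)\}$. Given $\epsilon\in(0,s_*]$, put $\ell_j=1-j\epsilon$, and let $J$ be the last index with $\ell_J\ge q_*$. Starting from $A_0=\emptyset$, define
$$E_j=\mathsf{Fl}(-v+\epsilon,\ell_j,A_{j-1}),\qquad A_j=\mathsf{Fl}(v-\epsilon,\ell_j,E_j).$$
Set $A^\epsilon(v)=A_J$ and $\mathcal A(v)=\bigcup_\epsilon A^\epsilon(v)$.

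Each label starts where its signal exceeds $\phi(\ell)$, spreads where its signal exceeds $\ell$, and is blocked by the other label. The positive label, represented by $A_j$, has a handicap of $\epsilon$.

All these sets are open. Since $E_j$ misses $\overline{A_j}$ and $A_j$ misses $\overline{E_{j+1}}$, both sequences increase. The construction does not involve $p$, and it commutes with homeomorphisms of $\mathcal X$.

### 3.2 Main Results and Proof Sketch

The first theorem assumes nothing about the noise beyond Assumption 1.

**Theorem 1 (The limit).** *The following hold for PLC and for weighted PLC.*

*(a) There is $C=C(\mathcal X,p)$ such that, with probability at least $1-n^{-2}$, the output is $+1$ on $A^\epsilon(u)$ and $-1$ on $A^\epsilon(-u)$ for every $\epsilon\in[2\Delta,s_*]$ satisfying*
$$\sqrt{\frac{\log n}{k}}+\omega\!\left(\frac{CW}{\epsilon}\Big(\frac kn\Big)^{1/d}\right)\le\frac{\epsilon}{CW}.\tag{1}$$
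*In particular, almost surely the output converges to $\pm1$ at every point of $\mathcal A(\pm u)$.*

*(b) Let $Z(u)=\mathcal X\setminus(\mathcal A(u)\cup\mathcal A(-u))$. If $s_*<\|u+t\|_\infty\le1$ for all $t$ in an interval, then the sets $Z(u+t)$ are pairwise disjoint. Hence $\mu(Z(u+t))=0$ for all but countably many of these $t$.*

Class-conditional flips with rates $\pi_\pm$ replace $u$ by $(1-\pi_+-\pi_-)u+\pi_--\pi_+$. So if $\|u\|_\infty>s_*$, arbitrarily small flips make the tie set $Z$ null. For Lipschitz $u$ and $p$, condition (1) can be met with $n=\tilde O((W/\epsilon)^{2d+2})$.

**Theorem 2 (The two-thirds law).** *Run PLC on $b$-enclosed noise with $b<1/4$. For $\sigma\in\{+,-\}$, put*
$$R_\sigma=\sup_{\Omega_\sigma}\rho,\qquad \rho_\sigma^*=\max\{1/2,\;2-2R_\sigma\}.$$
*Almost surely, each $x\in\Omega_\sigma$ eventually receives*

*(a) the Bayes label, if a path in $\Omega_\sigma\cap\{\rho<\rho^*_\sigma\}$ joins $x$ to $G$;*

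*(b) the wrong label, if a path in $\Omega_\sigma\cap\{\rho>\rho^*_\sigma\}$ joins $x$ to a point with $\rho=R_\sigma$.*

*In particular, PLC is Bayes consistent if $\sup\rho<2/3$ and inconsistent if $\sup\rho>2/3$.*

In PLC one threshold controls both the creation of corrected regions and their spread. The weight separates these two roles, and this is enough to reach the statistical limit.

**Theorem 3 (The limit of identifiability).** *Let $0\le b<1/4$ and $1/2\le R\le1$.*

*(a) If $b+R<1$, weighted PLC with any $s_*\in(\max\{1/2,2R-1\},\,1-2b)$ is Bayes consistent on $\mathcal P(b,R)$.*

*(b) If $b+R\ge1$, no learning rule is Bayes consistent on $\mathcal P(b,R)$, even if the noise is known to be PMD.*

*(c) Take $k=\lceil\sqrt n\rceil$, $s_*=1-2/\log n$ and $\Delta\le1/(2\log n)$. Then weighted PLC is Bayes consistent on every problem in $\bigcup_{R<1}\mathcal P(0,R)$ with Hölder continuous $u$ and $p$.*

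**Theorem 4 (Other schedules).** *Run unweighted rounds with any finite sequence of thresholds in $[s_*,1]$, possibly chosen from the data. Almost surely:*

*(a) The output converges to $\operatorname{sign}u$ wherever $|u|>1/3$. Thus no schedule repairs a point with $\rho>2/3$.*

*(b) If there are $o((n/k)^{1/d})$ rounds, or if every threshold is at least $1/2$, the output converges to $\operatorname{sign}u$ wherever $u\ne0$.*

*Moreover:*

*(c) For each $s\in(0,1/2)$, there is a problem in $\mathcal P(0,1/2)$ with $\tilde\eta=\eta$ on which $n+1$ or more rounds at the constant threshold $s$ are inconsistent.*

So a fixed threshold either repairs no wrong majority or fails on some clean problem.

The proofs are in the appendix and rest on four lemmas. The first contains all of the probability. It is uniform over balls, so labels may be reused for any number of rounds.

**Lemma 1 (Neighborhoods).** *There are $C_0\ge2$ and $C_1$, depending only on $\mathcal X$ and $p$, with the following property. Put $h=C_1(k/n)^{1/d}$. With probability at least $1-n^{-2}$, whenever*
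$$C_0\big(\sqrt{\log n/k}+\omega(h)+h/r\big)\le\xi<1/2,\tag{2}$$
*all $x,z\in\mathcal X$ satisfy:*

1. *$N(x)\subset B(x,h)$;*
2. *$\big|\sum_{x_i\in I}(\tilde y_i-u(x))\big|\le\xi|N(x)|$ for $I=N(x)$, $N(x)\cap B(z,r)$ and $N(x)\setminus B(z,r)$;*
3. *if $|x-z|\le r+\xi h/C_0$, then $|N(x)\cap B(z,r)|\ge(1/2-\xi)|N(x)|$.*

Call a set *safe* if it contains no negative mark, and *full* if all its sample points have positive marks.

**Lemma 2 (One round).** *Assume the event of Lemma 1 and (2). Let $s\in(0,1]$, $w\ge1$ and $q=s-w(1-s)$. For every configuration of marks:*

* *(Bulk) If $N(x)$ is safe, then $F(x)\ge u(x)-\xi$.*
* *(Barrier) If $B(z,r)$ is safe and contains $x$, and $F(x)\le-s$, then $-u(x)\ge q-6w\xi$.*
* *(Growth) If $B(z,r)$ is full, $|x-z|\le r+\xi h/C_0$, $N(x)$ is safe and $u(x)\ge q+6w\xi$, then $F(x)\ge s$.*
* *(Locking) If $s>3\xi$, a full ball $B(z,r)$ remains full after the round.*

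An induction over levels turns these rules into Theorem 1(a). The other two lemmas concern only the flooding.

**Lemma 3 (Covering).** *If $v$ is continuous, $s_*<\|v\|_\infty\le1$ and $c>0$, then $A^\epsilon(v+c)\cup A^\epsilon(-v+c)=\mathcal X$ for all small $\epsilon$.*

For $\lambda\in[0,\kappa]$ and $\epsilon\le-\kappa-q_*$, let $j(\lambda)\le J$ be the index with $-\lambda-\epsilon<\ell_{j(\lambda)}\le-\lambda$.

**Lemma 4 (Protected sets).** *Let $V$ be open and connected. If $v>\lambda+2\epsilon$ on $V$, and $v>\phi(-\lambda)+\epsilon$ somewhere in $V$, then $V\subset A_{j(\lambda)}$ in the flooding of $v$.*

## 4 An Example

This example is derived from the theorems; we report no simulations. Take $\mathcal X=[-1,1]^2$ and $\eta(x)=(1+x^{(1)})/2$. Corrupt labels only in the disc of radius $1/8$ about $(1/4,0)$. Choose $\rho$ continuous, with peak $R$ at the center and concentric circles as its level sets between $1/2$ and $R$. This noise is PMD with $t_0=1/4$, and it is $0$-enclosed. The limiting error sets, up to null sets, are:

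| Peak $R$ | $k$-NN, or boundedly many rounds | PLC | Weighted PLC (Theorem 3) |
|---|---|---|---|
| $0.65$ | $\{\rho>0.5\}$ | empty | empty |
| $0.70$ | $\{\rho>0.5\}$ | $\{\rho>0.6\}$ | empty |
| $0.99$ | $\{\rho>0.5\}$ | $\{\rho>0.5\}$ | empty |

The density is arbitrary, so $\{\rho>0.5\}$ may carry 99% of the mass. In the first row, PLC then turns a classifier that disagrees with the Bayes rule on 99% of inputs into a consistent one.

The same row shows the cost. Had the observed labels been clean, PLC would have erased a true decision region whose confidence peaks at $0.65$.

## 5 Conclusion

With a nearest-neighbor learner, PLC simplifies the topology of the noisy decision regions. This raises its tolerance to enclosed noise from $1/2$ to $2/3$, and progressive weighting raises it to the identifiability limit. Our results leave exact ties undetermined, and the sample bound is exponential in $d$. They do not cover neural networks or give the full multi-class limit.

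## A Appendix

### Proof of Lemma 1

We use the relative Vapnik–Chervonenkis inequality in the following form (see Boucheron et al., 2005, Theorem 5.1). For a class of fixed finite VC dimension, with probability at least $1-n^{-2}$, every set $S$ in the class satisfies
$$|P_n(S)-P(S)|\le C\big(\sqrt{P(S)\log n/n}+\log n/n\big).$$
Apply it to products of a set of labels with a Boolean combination of two open or closed balls. Below, $C$ does not depend on $C_0$.

Let $D_x$ be the smallest closed ball in $\mathcal X$ about $x$ containing $N(x)$. It contains at least $k$ sample points. The corresponding open ball contains fewer than $k$ and has the same $\mu$-mass. By (2), $k\ge C_0^2\log n$, so for large $C_0$,
$$k/(2n)\le\mu(D_x)\le2k/n.$$
Convexity gives $\mu(B(x,t))\ge t^d/C$ for $t\le\operatorname{diam}\mathcal X$. This proves item 1.

All counts in the class that lie within $D_x$ deviate from their population values by at most $C\sqrt{k\log n}$. Since $|u-u(x)|\le\omega(h)$ on $D_x$, item 2 follows.

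For item 3, put $r'=r+\xi h/C_0$. A point of $D_x\setminus B(z,r')$ has the form $z+te$, with $|e|=1$ and $r'\le t\le r'+h$. Map it to $z+(2r'-t)e$. By convexity, the image lies in $\mathcal X$. It is no farther from $x$, because the squared distance decreases by
$$4(t-r')\big(r'-e\cdot(x-z)\big)\ge0 .$$
The map is injective, with Jacobian at least $(1-2h/r')^{d-1}$ in absolute value. Hence
$$\mu(D_x\cap B(z,r'))\ge\big(1-C(h/r+\omega(h))\big)\,\mu(D_x\setminus B(z,r')).$$

Every sphere meets $D_x$ in area at most $Ch^{d-1}$. So the part of $D_x$ between the radii $r$ and $r'$ has mass at most $C(\xi/C_0)\mu(D_x)$. The fraction of $N(x)$ in $B(z,r)$ is therefore at least
$$\tfrac12-C\big(\sqrt{\log n/k}+\omega(h)+h/r+\xi/C_0\big),$$
which is at least $1/2-\xi$ for large $C_0$. ∎

### Proof of Lemma 2

For $t\in[-1,1]$, the sign of $F(x)-t$ is that of
$$S(t)=\frac1{|N(x)|}\sum_{x_i\in N(x)}w_i(y_i-t).$$
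A negative mark, an unmarked point and a positive mark contribute, respectively,
$$-w(1+t)\ \le\ \tilde y_i-t\ \le\ w(1-t).$$
If $N(x)$ is safe, item 2 of Lemma 1 gives $S(t)\ge u(x)-\xi-t$. Since $F\ge-1$, this proves Bulk.

For the other rules, bound the contributions inside and outside $B(z,r)$ from below by $\alpha$ and $\beta$. Here $\tilde y_i$ is replaced by $u(x)$, at a total cost of at most $\xi$.

| Rule | $t$ | $\alpha$ | $\beta$ | $\alpha+\beta$ |
|---|---|---|---|---|
| Barrier | $-s$ | $u(x)+s$ | $-w(1-s)$ | $u(x)+q$ |
| Growth | $s$ | $w(1-s)$ | $u(x)-s$ | $u(x)-q$ |
| Locking | $-s$ | $w(1+s)$ | $-w(1-s)$ | $2ws$ |

In each row $0\le\alpha-\beta\le2w$. Item 3 of Lemma 1 thus gives $S(t)\ge(\alpha+\beta)/2-3w\xi$. Barrier and Growth follow. In the last row $F(x)>-s$ throughout the ball, so no point of it receives a negative mark. ∎

### Proof of Lemma 3

Take $\epsilon\le s_*$ with
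$$3\epsilon\le c,\qquad\epsilon\le-\kappa-q_*,\qquad s_*+2\epsilon\le\|v\|_\infty.$$
Cover $\mathcal X$ by finitely many open balls $U$ on which $v$ differs from its central value $v_U$ by less than $\epsilon$. Call two balls adjacent if they intersect. The resulting graph is connected.

For $j=1,\dots,J$, let first the sign $-$ and then the sign $+$ make a move. In its move, $\sigma$ acquires every ball reached by a chain of adjacent balls that

* starts at a ball with $\sigma v_U>\phi(\ell_j)$,
* has $\sigma v_U>\ell_j$ throughout, and
* contains no ball owned by $-\sigma$.

Let $M_j$ and $P_j$ be the families owned by $-$ and $+$ after step $j$, with $M_0=P_0=\emptyset$. They are disjoint and increasing.

*Every ball is eventually owned.* Balls with $|v_U|>\phi(\ell_J)$ are owned, and one exists because $\phi(\ell_J)\le s_*+\epsilon$. Since $\ell_J<-\kappa$, every other ball has $\pm v_U\ge-\kappa>\ell_J$. An unowned ball adjacent to an owned one would therefore have been acquired at step $J$. Connectivity proves the claim.

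*The balls of $P_J$ lie in $A^\epsilon(v+c)$.* Let $(E_j,A_j)$ be the flooding of $v+c$, and assume the balls of $P_{j-1}$ lie in $A_{j-1}$. The balls meeting a given component of $E_j$ form a connected subgraph, and none is in $P_{j-1}$. They all satisfy
$$-v_U>\ell_j+c-2\epsilon\ge\ell_{j-1},$$
and one satisfies $-v_U>\phi(\ell_j)+c-2\epsilon\ge\phi(\ell_{j-1})$. So they all belong to $M_j$.

The balls of $P_j$ therefore miss $\overline{E_j}$. On them, $v+c-\epsilon>\ell_j$. Each is chained within $P_j$ to a ball on which $v+c-\epsilon>\phi(\ell_j)$. Hence they lie in $A_j$.

*The balls of $M_J$ lie in $A^\epsilon(-v+c)$.* Let $(E'_j,A'_j)$ be the flooding of $-v+c$, and assume the balls of $M_{j-1}$ lie in $A'_{j-1}$. The same inequalities, with signs reversed, put every ball meeting $E'_j$ in $P_{j-1}$. For $j=1$ no such ball exists, since $v_U\le1=\ell_0$. The balls of $M_j$ thus miss $\overline{E'_j}$, and they lie in $A'_j$ as before. ∎

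### Proof of Lemma 4

Let $j=j(\lambda)$. On $V$ we have $-v+\epsilon<-\lambda-\epsilon<\ell_j$, so the open set $V$ misses $\overline{E_j}$. Also $v-\epsilon>\ell_j$ on $V$, and $v-\epsilon>\phi(-\lambda)\ge\phi(\ell_j)$ somewhere in $V$. Hence $V\subset A_j$. ∎

### Proof of Theorem 1

**(a)** Work on the event of Lemma 1, and let $(E_j,A_j)$ be the flooding of $u$. Put
$$\xi=\frac{\epsilon}{24W},\qquad r=\frac{2C_0h}{\xi},\qquad r_j=2r-jh .$$
Since $J\le2/\epsilon$, we have $r_j\in[r,2r]$ for $0\le j\le J+1$. For large $C$, condition (1) gives $\omega(2r)\le\xi$ and gives (2) for all these radii. Also $6w\xi\le\epsilon/4$ and $3\xi<s_*$.

Let $T_j$ be the last round whose level is at least $\ell_j$. All rounds up to $T_j$ have $q\ge\ell_j$ and $s\ge\phi(\ell_j)$. The stage ending at $T_j$ has
$$q\le\ell_j+\epsilon/2,\qquad s\le\phi(\ell_j)+\epsilon/2.\tag{3}$$
We prove two statements by induction on $j\ge1$.

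* **(S$_j$)** For each $z\notin E_j$, the ball $B(z,r_j)$ is safe through round $T_j$.
* **(F$_j$)** For each $z\in A_j$, the ball $B(z,r_{j+1})$ is full after round $T_j$ and at all later times.

*Proof of (S$_j$).* Let $D=\bigcup_{z\notin E_j}B(z,r_j)$. Suppose $D$ first receives a negative mark in a round $t\le T_j$, at a point $x\in B(z,r_j)$ with $z\notin E_j$.

We first claim that $B(x,r_j)$ misses $A_{j-1}$, and hence its closure. This is trivial for $j=1$. For $j>1$, suppose $x\in B(z',r_j)$ with $z'\in A_{j-1}$. As $z'\notin E_{j-1}$, statement (S$_{j-1}$) excludes $t\le T_{j-1}$. Statement (F$_{j-1}$) excludes $t>T_{j-1}$. This proves the claim.

Before round $t$, the ball $B(z,r_j)$ is safe, so Barrier gives $-u(x)\ge\ell_j-\epsilon/4$. Thus the convex set $B(x,r_j)$ lies in a single component $Q$ of $\{-u+\epsilon>\ell_j\}\setminus\overline{A_{j-1}}$. Since $Q$ contains $z$, it is disjoint from $E_j$.

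In particular $x\notin E_j$, so $N(x)\subset D$ is safe before round $t$. Bulk now gives $-u(x)\ge\phi(\ell_j)-\xi$. So $Q$ meets $\{-u+\epsilon>\phi(\ell_j)\}$ and lies in $E_j$, a contradiction.

*Proof of (F$_j$).* Let $H=\bigcup_{z\in A_j}B(z,r_{j+1})$. By (S$_j$), the set $H$ and the neighborhoods $N(x)$ of its points are safe through round $T_j$. The set of positively marked points in $H$ can therefore only grow during the stage ending at $T_j$. That stage has $n+1$ rounds, so one of them leaves this set unchanged. Consider such a round.

If $z\in A_j$ and $u(z)>\phi(\ell_j)+\epsilon$, then Bulk and (3) give $F\ge u(z)-2\xi\ge s$ on $B(z,r_{j+1})$. This ball is full after the round, and hence before it.

Next suppose $B(z,r_{j+1})$ is full, $z'\in A_j$ and $|z-z'|\le\xi h/C_0$. Each $x\in B(z',r_{j+1})$ has
$$u(x)>\ell_j+\epsilon-\xi\ge q+\epsilon/4 .$$
By Growth, this second ball is full after the round, and hence before it.

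Every component of $A_j$ is path connected and contains a point with $u>\phi(\ell_j)+\epsilon$. Moving along paths in small steps shows that all the balls are full. Locking keeps them full, which proves (F$_j$).

By (F$_J$), the final score equals $1$ on $A^\epsilon(u)$. The claim for $-u$ follows by symmetry. Each fixed $\epsilon$ is admissible for large $n$, so Borel–Cantelli gives the almost sure convergence.

**(b)** For $t<t'$, apply Lemma 3 with $v=u+(t+t')/2$ and $c=(t'-t)/2$. It gives
$$\mathcal A(u+t')\cup\mathcal A(-(u+t))=\mathcal X.$$
Hence $Z(u+t)\cap Z(u+t')=\emptyset$. Only countably many disjoint sets can have positive mass. ∎

### Flooding an enclosed region

By symmetry, we treat only $\Omega_+$. Assume the noise is $b$-enclosed, and put $a=\sup_{\Omega_+}(-u)=2R_+-1$.

Let $G^\epsilon$ be the union of the components of $\Omega_+\cap\{u>2\epsilon\}$ that contain a point with $u\ge1-2b$. By path connectedness, these open sets increase to $G\cap\Omega_+$ as $\epsilon\downarrow0$. Lemma 4 gives
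$$G^\epsilon\subset A_{j(0)}\quad\text{whenever}\quad\phi(0)+\epsilon<1-2b\ \text{ and }\ \epsilon\le-\kappa-q_*.\tag{4}$$

Every component of $\Omega_+$ meets $G$. Otherwise it would lie in the compact set $\Omega\setminus G$, and would be a nonempty proper subset of $\mathcal X$ that is both open and closed.

**Lemma 5.** *Let $\gamma$ be a path in $\Omega_+$ that starts in $G$. There is $\epsilon_0>0$, independent of the algorithm's parameters, with the following property. If $\epsilon\le\epsilon_0$ satisfies the conditions in (4), and $\lambda\in[0,\kappa]$ satisfies*
$$\max_\gamma(-u)<\lambda-\epsilon,\qquad a\le\phi(-\lambda)-2\epsilon,$$
*then $\gamma\subset A^\epsilon(u)$.*

*Proof.* Choose an open set $O$ containing the compact set $(\Omega_+\setminus G)\cup\gamma$, with $\overline O\subset\Omega_+$. Then $\partial O\cup\{\gamma(0)\}$ is a compact subset of $G\cap\Omega_+$. Choose $\epsilon_0$ so that it lies in $G^{\epsilon_0}$. By (4), it lies in $A_j$ for $j=j(\lambda)$.

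Thus $E_j$ misses $\partial O$, and any component of $E_j$ that meets $O$ lies inside $O$. Such a component would contain a point with
$$-u>\phi(\ell_j)-\epsilon\ge\phi(-\lambda)-2\epsilon\ge a,$$
which is impossible. So $O$ misses $\overline{E_j}$. The path $\gamma$ therefore lies in $\{u-\epsilon>\ell_j\}\setminus\overline{E_j}$. It starts in $A_j$, so it lies in $A_j$. ∎

### Proof of Theorem 2

Here $\kappa=1/3$, $\phi(-\lambda)=(1-\lambda)/2$ for $\lambda\in[0,1/3]$, and $\phi(0)<1-2b$. By Theorem 1, it suffices to place $x$ in $\mathcal A(u)$ for (a), and in $\mathcal A(-u)$ for (b).

**(a)** Let $\gamma$ be the given path. There are three cases.

* If $a\ge1/2$, then $\rho_+^*=1/2$, so $\gamma\subset G$ and (4) applies.
* If $a<1/3$, apply Lemma 5 with $\lambda=1/3$ and small $\epsilon$.
* If $1/3\le a<1/2$, the condition $\rho<\rho_+^*$ reads $-u<1-2a$. Choose $\lambda\ge0$ with $\max_\gamma(-u)<\lambda<1-2a$. Then $\lambda<1/3$ and $\phi(-\lambda)>a$, so Lemma 5 applies for small $\epsilon$.

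**(b)** The path exists only if $R_+>\rho^*_+$, which forces $a>1/3$. Along it, $-u>\lambda^*:=\max(0,1-2a)$. Choose $\lambda\in(\lambda^*,1/3)$ below the minimum of $-u$ on the path. Then $\phi(-\lambda)<a$, and $-u=a$ at the endpoint. For small $\epsilon$, apply Lemma 4 with $v=-u$ to the component of $\{-u>\lambda+2\epsilon\}$ containing the path.

If $R_+<2/3$, then $\rho<\rho^*_+$ throughout $\Omega_+$, so (a) covers every point. Dominated convergence gives consistency. If $R_+>2/3$, the supremum is attained in the compact set $\Omega_+\setminus G$. Part (b) covers a ball about the maximizer, and this ball contributes positive excess risk. ∎

### Proof of Theorem 3

**(a)** Here $\kappa=s_*$ and $\phi(0)=\phi(-\kappa)=s_*$. Also $a\le2R-1<s_*<1-2b$. So Lemma 5 applies to every path from $G$ in $\Omega_+$, with $\lambda=s_*$ and small $\epsilon$. Hence $\Omega_\pm\subset\mathcal A(\pm u)$, and Theorem 1 gives consistency.

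**(b)** Let $t:\mathcal X\to[0,1]$ be affine and onto, and set $u=(1-2b)\cos(3\pi t)$. We give two problems with this noisy posterior and the same $\mu$.

In the first, $2\eta-1=u$ and no label is flipped. Each of its four decision regions contains a point with $\rho=b$, so the problem lies in $\mathcal P(b,1/2)$.

In the second, $2\eta-1=\max(u,1/4)$ on $\{t\le2/3\}$, and $2\eta-1=u$ elsewhere. Where $\eta>\tilde\eta$, positive labels are flipped with probability $1-\tilde\eta/\eta$. There are no other flips. Flips occur only where $\eta=5/8$, so the noise is PMD with $t_0=1/4$. The set $\Omega\setminus G=\{1/6\le t\le1/2\}$ is compact, and $\sup\rho=1-b\le R$.

The two problems have the same observations and opposite Bayes labels on $\{1/6<t<1/2\}$. For every classifier, their excess risks sum to at least
$$\int_{\{1/6<t<1/2\}}\min(|u|,1/4)\,d\mu>0 .$$

**(c)** Take $\epsilon=1/\log n$, so that $W\le\log n$. By Hölder continuity, the left side of (1) decays polynomially, so (1) holds for large $n$. The conditions in (4) hold because $s_*+\epsilon<1$. For each fixed path, the remaining conditions of Lemma 5 eventually hold with $\lambda=s_*$, since $a<1$ and $s_*\to1$. Theorem 1(a), Borel–Cantelli and dominated convergence finish the proof. ∎

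### Proof of Theorem 4

Here $w=1$ and $q=2s-1$. Almost surely, Lemma 2 applies for every fixed $r$ and small fixed $\xi$ once $n$ is large. By symmetry, in (a) and (b) we consider a point $z$ with $u(z)>0$.

**(a)** If $u(z)>1/3$, choose $r$ and $\xi<s_*/3$ with $u>1/3+6\xi$ on $B(z,2r)$. While all thresholds are at least $1/3$, we have $q\ge-1/3$, and Barrier keeps this ball safe. If no smaller threshold is ever used, Bulk gives $F(z)>0$ at the end. Otherwise, the first smaller threshold makes $B(z,r)$ full by Bulk, and Locking keeps it full.

**(b)** Choose $r$ and $\xi$ with $u>6\xi$ on $B(z,r)$. If every threshold is at least $1/2$, then $q\ge0$, and Barrier keeps this ball safe. For arbitrary thresholds, Bulk and induction show that $B(z,r-mh)$ is safe after $m$ rounds. In either case of the statement, $N(z)$ is safe at the end for large $n$. Hence $F(z)>0$.

**(c)** Let $\mu$ be uniform on $[0,1]$. Choose $\lambda,\xi>0$ with $\lambda+6\xi<\min(s,1-2s)$. Put $\delta=\xi/C_0$ and $g=\delta/20$. Recall that $C_0$ does not depend on $u$.

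Let $u=2\eta-1$ be continuous, equal to $1$ on $[0,g]$ and strictly decreasing afterwards, with
$$u(2g)=0,\qquad u(1/2)=-\lambda,\qquad u(1)=-1.$$
With no flips, this problem lies in $\mathcal P(0,1/2)$.

By Bulk and induction, $[0,1/2-mh)$ is safe after $m$ rounds. So $[0,1/4)$ is safe for the first $\lfloor1/(4h)\rfloor$ rounds.

The first round makes $[0,g)$ full, by Bulk. Since $u\ge-\lambda>q+6\xi$ on $[0,1/2]$, Growth with center $0$ then extends the full interval by $\delta h$ per round, as long as the neighborhoods involved are safe. Reaching $[0,3g)$ takes at most
$$2+\frac{2g}{\delta h}=2+\frac1{10h}$$
rounds. For large $n$, this is less than both $\lfloor 1/(4h)\rfloor$ and $n+1$, and the neighborhoods involved lie in $[0,3g+2h)\subset[0,1/4)$. So $[0,3g)$ becomes full, and Locking keeps it full.

The output therefore converges to $+1$ on $(2g,3g)$, where the Bayes label is $-1$. ∎
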